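\documentclass[onecolumn,11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\vA}{\boldsymbol{A}}
\newcommand{\vD}{\boldsymbol{D}}
\newcommand{\vZ}{\boldsymbol{Z}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vPhi}{\boldsymbol{\Phi}}
\newcommand{\vPsi}{\boldsymbol{\Psi}}
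\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Compressive Mechanism Revisited:\\ A Short Proof by Testing Integer Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compressive mechanism of Li, Zhang, Winslett and Yang publishes a database of $n$ entries by adding noise to a few random projections and decoding the result. It is $\epsilon$-differentially private, and its error on databases with a sparse representation is $O(\log(n)/\epsilon)$. The original proof quotes two theorems of compressive sensing: random sign matrices have the restricted isometry property, and this property implies stable recovery.

This paper gives a short proof that needs neither theorem. We test the random matrix only on the \emph{integer} vectors of $1$-norm at most $2S+1$, where $S$ is the sparsity. A classical averaging identity carries the outcome to all of $\mathbb{R}^n$, and the error bound follows in a few lines. No covering argument, block decomposition or empirical process theory is used. The proof keeps the original $\Theta(S\log(n/S))$ samples, works in every orthonormal basis, and covers compressible as well as sparse data.
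\end{abstract}

\section{Introduction}\label{sec:intro}

{\small\it Our life is frittered away by detail. \dots\ Simplify, simplify.}
\begin{flushright}\small Henry David Thoreau, \emph{Walden}\end{flushright}

Hospitals, network operators and statistical agencies hold tables of counts that are useful to the public but may expose the people counted. \emph{Differential privacy} \cite{DMNS06} limits this exposure by requiring that no individual have much influence on the distribution of what is published. Independent noise in each of the $n$ counts meets the requirement, at the price of a Euclidean error of order $\sqrt n/\epsilon$.

Li, Zhang, Winslett and Yang \cite{LZWY11} showed that the price is far lower when the table has only $S$ significant coefficients in a known basis. Their \emph{compressive mechanism} takes $k=\Theta(S\log(n/S))$ random signed sums of the entries, perturbs these sums, and decodes. Their main theorem says that the mechanism is \emph{universal}: it is private, and for constant $S$ its error is $O(\log(n)/\epsilon)$. Privacy is easy. The difficulty is that the decoding error depends on the random matrix $\vA$, so $\vA$ must be controlled on a continuum of vectors at once. In \cite{LZWY11} this work is done by the cited results of \cite{BDDW08,CRT06,NT09}.

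This paper replaces that work with one expectation. Suppose that a quadratic form $q$ is nonnegative on the integer vectors of $1$-norm at most $m$. Any $\vh$ with $\|\vh\|_1=1$ is the mean of a random signed standard basis vector. For independent copies $\vZ_1,\ldots,\vZ_m$ of that vector,
\[
0\le \E\,q(\vZ_1+\cdots+\vZ_m)=m(m-1)\,q(\vh)+m\,\E\,q(\vZ_1).
\]
Finitely many inequalities therefore bound $q$ from below everywhere. We need only $m=2S+1$. This leaves $(en/S)^{O(S)}$ inequalities, which is what a union bound with $k$ samples can afford.

The identity is a form of Maurey's empirical method \cite{Pis81}. Oliveira \cite{Oli13} and Lecu\'e and Mendelson \cite{LM14} applied it to sparse recovery, after first proving a bound for \emph{all real} sparse vectors. Our contribution is to remove that first stage, which is the hard one. The random sum is always an integer vector, so the bound is never needed anywhere else. The resulting proof, in Appendices \ref{app:jl}--\ref{app:bound}, assumes nothing beyond the inequalities of Markov and Cauchy--Schwarz.

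Section \ref{sec:related} compares the argument with earlier proofs. Section \ref{sec:prelim} fixes notation and background, and Section \ref{sec:definition} states what has to be proved. Section \ref{sec:mechanism} describes and analyzes the mechanism. Section \ref{sec:conclu} closes with two questions.

\section{Related Work}\label{sec:related}

We first place the theorem in the privacy literature, and then review the known proofs of the recovery guarantee behind it.

\subsection{Differential Privacy}

Differential privacy and the calibration of Laplacian noise are due to \cite{DMNS06}. Our privacy proof is their argument, applied as in \cite{LZWY11}. Compressive sensing has since been used for private optimization with sparse gradients \cite{GGKKM24} and in the sketch-and-decode framework of \cite{CSS26}. These works also import their recovery guarantees. In particular, \cite[Facts 6.26 and 6.27]{CSS26} quotes \cite{BDDW08} and \cite{Can08} for the step that we prove directly.

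\subsection{Compressive Sensing}

The standard route passes through the restricted isometry property (RIP); see \cite{CMR26} for a recent account. Baraniuk, Davenport, DeVore and Wakin \cite{BDDW08} build a net on each sparse unit sphere by a volume estimate, take a union bound, and pass from the net to the sphere by a self-bounding argument. Cand\`es \cite{Can08}, shortening \cite{CRT06}, then shows that disjoint sparse vectors have nearly orthogonal images, sorts the decoding error into blocks, and sums over the blocks. A second route estimates a Gaussian width and applies Gordon's theorem \cite[Section 15.2]{BSS26}. For sign matrices, Gordon's theorem is replaced by generic chaining \cite{LMPV16} or by the small-ball method \cite{Tro15}. A third route uses the coherence of the columns \cite{DET06}. It is as elementary as ours, but it requires on the order of $S^2\log n$ samples, so it does not reach the sample size of \cite{LZWY11} or the resulting dependence of the error on $S$.

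The closest results are the transfer principle of \cite[Lemma 5.1]{Oli13} and its version in \cite[Lemma 2.7]{LM14}. Our Lemma \ref{lem:test} is their computation under a finite hypothesis. Those papers treat heavy-tailed matrices, which we do not, and they verify their hypothesis on all sparse vectors by PAC-Bayesian and VC arguments, respectively. For sign matrices one could verify it by the nets of \cite{BDDW08} instead. Our proof dispenses with the nets as well. Table \ref{tab:compare} lists what each route needs.

\begin{table}[t]
\centering\small
\caption{Proofs of stable recovery for random sign matrices. Each also uses an estimate for one fixed vector and the minimality of the decoder's $1$-norm.}\label{tab:compare}
\vspace{1mm}
\begin{tabular}{l p{8.2cm} l}
\hline\hline
Route & Further ingredients & Samples\\
\hline
RIP \cite{BDDW08,Can08} & union bound, nets, passage from net to sphere, near-orthogonality, sorted blocks & $S\log(n/S)$\\
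Width \cite{LMPV16,Tro15} & width estimate; chaining, or symmetrization and contraction & $S\log(n/S)$\\
Transfer \cite{Oli13,LM14} & union bound, uniform bound on each sparse sphere, column estimate, averaging identity & $S\log(n/S)$\\
Coherence \cite{DET06} & union bound, expansion of a quadratic form & $S^2\log n$\\
This paper & union bound, averaging identity & $S\log(n/S)$\\
\hline
\end{tabular}
\end{table}

Our other ingredients also have precedents. In optimization, Bomze and de Klerk \cite{BdK02} showed that a grid nearly determines the minimum of a quadratic form on the simplex, and Nesterov \cite{Nes03} proved this by the same averaging; see \cite{dKLS13}. Maurey's method is used in \cite{RV08} to bound covering numbers within a chaining proof of RIP. An inequality of the shape \eqref{eq:global} is derived from a bound on all sparse vectors in \cite{LW12}. The short passage from such an inequality to the decoding error follows Kashin and Temlyakov \cite{KT07} and Cahill and Mixon \cite{CM14}.

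\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The entries of a vector $\vv$ are $\vv[i]$, and the standard basis of $\mathbb{R}^n$ is $\vb_1,\ldots,\vb_n$. For an index set $I$, the vector $\vv|_I$ agrees with $\vv$ on $I$ and is zero elsewhere. For an integer $s$, the vector $\vv_s$ keeps the $s$ entries of $\vv$ of largest absolute value, with ties broken by index, and is zero elsewhere; if $s\ge n$ then $\vv_s=\vv$. The distribution $Lap(\lambda)$ has density proportional to $e^{-|t|/\lambda}$ and second moment $2\lambda^2$. As in \cite{LZWY11}, \emph{high probability} is probability at least $0.99$. We assume $n\ge2$ and $1\le S\le n$.

\subsection{Compressive Sensing}

Let $\vPsi$ be an orthogonal $n\times n$ matrix, and write a database as $\vD=\vPsi\vx\in\mathbb{R}^n$. We measure its distance from sparsity by
\[
\sigma=\|\vx-\vx_S\|_1 .
\]
The vector $\vx$ is \emph{$S$-sparse} if $\sigma=0$. For $0<p<1$, it is \emph{$p$-compressible with magnitude $R$} if its $i$-th largest absolute entry is at most $Ri^{-1/p}$ for every $i$. In either case $\vD$ is said to have a \emph{sparse representation}. In the second case,
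\begin{equation}\label{eq:tail}
\sigma\le R\int_S^\infty t^{-1/p}\,dt=\frac{p}{1-p}\,R\,S^{1-1/p}.
\end{equation}

The sampling matrix $\vPhi\in\mathbb{R}^{k\times n}$ has independent entries, each uniform on $\{\pm1/\sqrt k\}$, and we put $\vA=\vPhi\vPsi$. The only estimate we need for $\vPhi$ is the familiar Johnson--Lindenstrauss bound for one vector. Achlioptas \cite{Ach03} proved it with better constants. Appendix \ref{app:jl} gives a short proof by the same comparison with Gaussian moments.

\begin{lemma}[\cite{Ach03}]\label{lem:jl}
For every fixed $\vv\in\mathbb{R}^n$ and $0<\delta\le1$,
\[
\Prob\Big(\big|\|\vPhi\vv\|_2^2-\|\vv\|_2^2\big|>\delta\|\vv\|_2^2\Big)\le 2e^{-\delta^2k/16}.
\]
\end{lemma}

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06}]
A randomized mechanism $\mathcal K$ is $\epsilon$-differentially private if
\[
\Prob(\mathcal K(\vD)\in B)\le e^\epsilon\,\Prob(\mathcal K(\vD')\in B)
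\]
for every measurable set $B$ and all $\vD,\vD'\in\mathbb{R}^n$ with $\|\vD-\vD'\|_1\le1$.
\end{definition}

\section{Problem Definition}\label{sec:definition}

The task is to publish one private approximation $\vD^*$ of the whole database. Any later query can be evaluated on $\vD^*$ at no further cost in privacy.

\begin{definition}[\cite{LZWY11}]
A mechanism is universal with respect to a class $X\subseteq\mathbb{R}^n$ if it is $\epsilon$-differentially private and, for every $\vD\in X$, its output satisfies $\|\vD-\vD^*\|_2=O(\log(n)/\epsilon)$ with high probability.
\end{definition}

Here $X$ is the class of databases with a sparse representation. We spell out the conventions under which \cite{LZWY11} obtains the theorem. The basis $\vPsi$ is arbitrary, and both $\vPsi$ and $S$ are public inputs. The $O(\cdot)$ treats $S$, $p$ and $R$ as constants. For compressible data it also absorbs a constant approximation error, which presupposes $\epsilon=O(\log n)$. Some such convention is unavoidable, because $k<n$ samples do not determine a general compressible vector even without noise. For $S$-sparse data, $\epsilon$ is unrestricted. Our explicit bound in Lemma \ref{lem:bound} holds for every $\vD$, $S$ and $\epsilon$.

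\section{Compressive Mechanism}\label{sec:mechanism}

\subsection{Mechanism Design}

Algorithm \ref{alg:cm} is the mechanism of \cite{LZWY11}, with the convex reconstruction described there. That paper leaves the constants in the sample size $k$ and the noise bound $\theta$ unspecified. We fix any absolute constant $0<\delta\le1/17$ and take
\begin{equation}\label{eq:param}
k=\big\lceil 200\,\delta^{-2}S\ln(en/S)\big\rceil,\qquad \theta=20k/\epsilon .
\end{equation}
Thus $k=\Theta(S\log(n/S))$ for $S\le n/2$, with absolute implied constants. To make Step 3 well defined, we choose the minimizer of least $2$-norm, and set $\vx^*=0$ if the program is infeasible.

\begin{algorithm}[h]
\caption{Compressive Mechanism \cite{LZWY11}}\label{alg:cm}
{\bf Input}: database $\vD\in\mathbb{R}^n$; public parameters $\epsilon$, $S$, $\vPsi$.\\
{\bf Output}: $\vD^*\in\mathbb{R}^n$.
\begin{algorithmic}[1]
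\STATE Draw the sign matrix $\vPhi\in\mathbb{R}^{k\times n}$ and set $\vA=\vPhi\vPsi$.
\STATE Draw $\ve\in\mathbb{R}^k$ with independent $Lap(\sqrt k/\epsilon)$ entries and set $\vy^*=\vPhi\vD+\ve$.
\STATE Let $\vx^*$ minimize $\|\vz\|_1$ subject to $\|\vA\vz-\vy^*\|_2\le\theta$.
\STATE Return $\vD^*=\vPsi\vx^*$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We begin with privacy, which requires no sparsity.

\begin{lemma}\label{lem:private}
Algorithm \ref{alg:cm} is $\epsilon$-differentially private on all of $\mathbb{R}^n$.
\end{lemma}
\begin{proof}See Appendix \ref{app:private}.\end{proof}

Utility rests on the finite test set
\[
T=\{\vz\in\mathbb{Z}^n:\ \|\vz\|_1\le m\},\qquad m=2S+1 .
\]

\begin{lemma}\label{lem:test}
Suppose that a matrix $\vA$ satisfies
\begin{equation}\label{eq:test}
\big|\|\vA\vz\|_2^2-\|\vz\|_2^2\big|\le\delta\|\vz\|_2^2\qquad\text{for all }\vz\in T.
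\end{equation}
Then
\begin{equation}\label{eq:global}
\big|\|\vA\vh\|_2^2-\|\vh\|_2^2\big|\le\delta\Big(\|\vh\|_2^2+\frac{\|\vh\|_1^2}{S}\Big)\qquad\text{for all }\vh\in\mathbb{R}^n.
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:test}.\end{proof}

A union bound gives \eqref{eq:test}. Since \eqref{eq:global} holds for every vector, we can apply it to the decoding error in one piece.

\begin{lemma}\label{lem:bound}
For every $\vD=\vPsi\vx\in\mathbb{R}^n$, with high probability,
\[
\|\vD-\vD^*\|_2\le\frac{\|\vx-\vx_S\|_1}{\sqrt S}+\frac{60k}{\epsilon}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:bound}.\end{proof}

The main theorem of \cite{LZWY11} is now a substitution.

\begin{theorem}[{\cite[Theorem 1]{LZWY11}}]\label{thm:main}
Algorithm \ref{alg:cm} is universal for the class of databases with a sparse representation.
\end{theorem}
\begin{proof}
Lemma \ref{lem:private} gives privacy. In Lemma \ref{lem:bound}, the second term is $O(S\ln(en/S)/\epsilon)=O(\log(n)/\epsilon)$. The first term vanishes for $S$-sparse $\vx$. For compressible $\vx$ it is at most the constant $\frac{p}{1-p}RS^{1/2-1/p}$, by \eqref{eq:tail}.
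\end{proof}

\subsection{Discussion}

A net argument writes $\vh$ as a test point plus a remainder. It must then bound $\vA$ on the remainder, which is a problem of the original kind. Averaging avoids this because the cross terms reproduce the quadratic form at $\vh$ exactly. Only the diagonal terms are left, and they involve the vectors $\pm\vb_i$, which already lie in $T$.

Lemma \ref{lem:bound} has the same dependence on $n$, $S$, $\epsilon$ and $\|\vx-\vx_S\|_1$ as the bound that \cite{LZWY11} draws from \cite{BDDW08,CRT06}. As in that analysis, one event for the matrix serves all databases and all noise vectors of norm at most $\theta$, and it fails with probability $e^{-\Omega(k)}$. Our constants are large; they were chosen to keep the arithmetic easy.

The mechanism of \cite{LZWY11} may also be run with the greedy algorithm of Needell and Tropp \cite{NT09} in Step 3. Appendix \ref{app:greedy} proves the theorem for that variant from the same inequality \eqref{eq:global}. It is not needed for Algorithm \ref{alg:cm}.

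\section{Concluding Remarks}\label{sec:conclu}

The accuracy of the compressive mechanism follows from a tail bound for one vector, a count of integer points, and one expectation. We have not revisited the other topics of \cite{LZWY11}, namely the private choice of $S$, the running time, and continual observation.

Two questions remain about the method. How small can the constant in $k$ be made by a better choice of test set and tolerances? And is there an equally explicit test set for low-rank matrices, where the signed basis vectors are replaced by a continuum of rank-one matrices?

\clearpage
\appendix

\section{Proof of Lemma \ref{lem:jl}}\label{app:jl}

Assume $\|\vv\|_2=1$ and let $W=\sum_i\xi_i\vv[i]$, where the $\xi_i$ are independent uniform signs. Then $\E W^2=1$, and $k\|\vPhi\vv\|_2^2$ is a sum of $k$ independent copies of $W^2$.

A term in the expansion of $W^{2j}$ has mean zero unless its $2j$ factors can be matched in pairs with equal indices, in which case it is nonnegative. The terms compatible with any one matching sum to $\|\vv\|_2^{2j}=1$. Counting matchings gives $\E W^{2j}\le1\cdot3\cdots(2j-1)\le2^{j-1}j!$. Hence, for $|t|\le1/4$,
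\[
\E\,e^{tW^2}\le1+t+\sum_{j\ge2}2^{j-1}|t|^j\le1+t+4t^2\le e^{t+4t^2}.
\]
By independence, $\E\,e^{tk(\|\vPhi\vv\|_2^2-1)}\le e^{4kt^2}$. Markov's inequality with $t=\pm\delta/8$ bounds each of the two tails by $e^{4kt^2-k|t|\delta}=e^{-\delta^2k/16}$. \qed

\section{Proof of Lemma \ref{lem:private}}\label{app:private}

Fix $\vPhi$. Its columns have $1$-norm $\sqrt k$, so $\|\vD-\vD'\|_1\le1$ implies $\|\vPhi\vD-\vPhi\vD'\|_1\le\sqrt k$. The density of $\vy^*$ at $\vy$ is a constant times $e^{-\epsilon\|\vy-\vPhi\vD\|_1/\sqrt k}$. By the triangle inequality, it changes by a factor of at most $e^\epsilon$ when $\vD$ is replaced by $\vD'$. The output is a fixed function of $(\vPhi,\vy^*)$, so the same holds for the probability of any set of outputs. Now average over $\vPhi$, whose distribution does not depend on the database. \qed

\section{Proof of Lemma \ref{lem:test}}\label{app:test}

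Fix either sign and consider the quadratic form
\[
q(\vz)=\delta\|\vz\|_2^2\pm\big(\|\vA\vz\|_2^2-\|\vz\|_2^2\big).
\]
By \eqref{eq:test}, we have $0\le q(\vz)\le2\delta\|\vz\|_2^2$ on $T$.

By homogeneity we may assume $\|\vh\|_1=1$. Let $\vZ_1,\ldots,\vZ_m$ be independent, each equal to $\sgn(\vh[i])\,\vb_i$ with probability $|\vh[i]|$. Each has mean $\vh$ and is a unit vector in $T$, and their sum also lies in $T$. Expand $q$ of the sum bilinearly. By independence, each of the $m(m-1)$ cross terms has mean $q(\vh)$. Therefore
\[
0\le\E\,q(\vZ_1+\cdots+\vZ_m)=m(m-1)\,q(\vh)+m\,\E\,q(\vZ_1)\le m\big(2S\,q(\vh)+2\delta\big).
\]
So $q(\vh)\ge-\delta/S$ for both signs, which is \eqref{eq:global}. \qed

\section{Proof of Lemma \ref{lem:bound}}\label{app:bound}

\emph{The matrix.} Every element of $T$ is the sum of a multiset of $m$ vectors from $\{0,\pm\vb_1,\ldots,\pm\vb_n\}$. Using $2S\le m\le3S$ and \eqref{eq:param},
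\[
|T|\le\binom{2n+m}{m}\le\Big(\frac{e(2n+m)}{m}\Big)^m\le\Big(\frac{2en}{S}\Big)^{3S}\le\Big(\frac{en}{S}\Big)^{6S}\le e^{\delta^2k/32}.
\]
Apply Lemma \ref{lem:jl} to $\vPsi\vz$ for each $\vz\in T$, noting that $\|\vPsi\vz\|_2=\|\vz\|_2$. By the union bound, \eqref{eq:test} fails with probability at most $2e^{-\delta^2k/32}\le2e^{-200/32}<1/200$.

\medskip\noindent
\emph{The noise.} We have $\E\|\ve\|_2^2=2k^2/\epsilon^2=\theta^2/200$, so $\Prob(\|\ve\|_2>\theta)\le1/200$ by Markov's inequality. In view of Lemma \ref{lem:test}, both \eqref{eq:global} and $\|\ve\|_2\le\theta$ hold with probability at least $0.99$. We work on this event.

\medskip\noindent
\emph{The error.} Put $\vh=\vx^*-\vx$. Since $\vy^*=\vA\vx+\ve$, the vector $\vx$ is feasible in Step 3. Hence $\|\vA\vh\|_2\le2\theta$ and $\|\vx+\vh\|_1\le\|\vx\|_1$. Let $I$ be the set of $S$ positions kept in $\vx_S$. The triangle inequality on $I$ and on its complement gives
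\[
\|\vx_S\|_1+\sigma=\|\vx\|_1\ge\|\vx+\vh\|_1\ge\|\vx_S\|_1-\big\|\vh|_I\big\|_1+\big\|\vh|_{I^c}\big\|_1-\sigma .
\]
Thus $\|\vh\|_1\le2\|\vh|_I\|_1+2\sigma\le2\sqrt S\,\|\vh\|_2+2\sigma$, and so $\|\vh\|_1^2/S\le8\|\vh\|_2^2+8\sigma^2/S$. Substituting in \eqref{eq:global},
\[
\|\vh\|_2^2\le4\theta^2+\frac1{17}\Big(9\|\vh\|_2^2+\frac{8\sigma^2}{S}\Big),
\qquad\text{that is,}\qquad
\|\vh\|_2^2\le\frac{17}{2}\,\theta^2+\frac{\sigma^2}{S}.
\]
Finally, $\|\vD-\vD^*\|_2=\|\vh\|_2\le\sigma/\sqrt S+3\theta=\sigma/\sqrt S+60k/\epsilon$. \qed

\section{More on Greedy Reconstruction}\label{app:greedy}

This appendix treats the variant in which Step 3 is the CoSaMP algorithm with sparsity $2S$. The argument is a condensed form of the contraction proof in \cite{NT09}.

The algorithm starts from $\vu=0$. In each round it computes $\vg=\vA^{\mathsf T}(\vy^*-\vA\vu)$ and $\Lambda=\supp(\vu)\cup\supp(\vg_{4S})$. It then takes the vector $\vv$ supported in $\Lambda$ that minimizes $\|\vy^*-\vA\vv\|_2$ (the shortest, if there are several), and replaces $\vu$ by $\vv_{2S}$. It returns $\vx^*=\vu$ after $L$ rounds, where $L$ is the least nonnegative integer with $2^{-L}\|\vy^*\|_2\le\theta$. The output is again a function of $(\vPhi,\vy^*)$, so Appendix \ref{app:private} proves privacy.

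Take $\delta\le1/90$ in \eqref{eq:param}. The hypotheses of the next lemma then hold with high probability, by the first two paragraphs of Appendix \ref{app:bound}, and Theorem \ref{thm:main} follows for this variant as before.

\begin{lemma}
If \eqref{eq:global} holds with $\delta\le1/90$ and $\|\ve\|_2\le\theta$, then the greedy output satisfies $\|\vx-\vx^*\|_2\le41\sigma/\sqrt S+22\theta$.
\end{lemma}

\begin{proof}
Put $\vw=\vx_{2S}$ and $\vr=\vx-\vw$. Then $\|\vr\|_1\le\sigma$ and $\|\vr\|_\infty\le\sigma/S$, so $\|\vr\|_2\le\sigma/\sqrt S$. By \eqref{eq:global}, $\|\vA\vr\|_2\le2\sigma/\sqrt S$. Hence
\[
\vy^*=\vA\vw+\vf,\qquad\|\vf\|_2\le\eta:=\theta+2\sigma/\sqrt S .
\]
We use two facts. First, if $|J|\le8S$ and $\vA_J$ consists of the columns of $\vA$ indexed by $J$, then \eqref{eq:global} and Cauchy--Schwarz place the eigenvalues of $\vA_J^{\mathsf T}\vA_J$ in $[0.9,1.1]$. Second, $\|\vz_s-\vz'\|_2\le2\|\vz-\vz'\|_2$ whenever $\vz'$ is $s$-sparse, because $\vz_s$ is a nearest $s$-sparse vector to $\vz$.

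Consider one round. Let $\vd=\vw-\vu$ and $J=\Lambda\cup\supp(\vw)$. Then $|J|\le8S$, and $\vd$ is $4S$-sparse and supported in $J$. Since $\vg=\vA^{\mathsf T}\vA\vd+\vA^{\mathsf T}\vf$, the first fact gives
\[
\big\|\vg|_J-\vd\big\|_2\le0.1\|\vd\|_2+\sqrt{1.1}\,\eta .
\]
The vector $\vc=\vu+\vg_{4S}$ is supported in $\Lambda$, and $\vg_{4S}=(\vg|_J)_{4S}$. By the second fact,
\[
\|\vc-\vw\|_2=\|\vg_{4S}-\vd\|_2\le0.2\|\vd\|_2+2\sqrt{1.1}\,\eta .
\]
Both $\vv-\vw$ and $\vc-\vw$ are supported in $J$, so the minimality of $\vv$ yields
\[
\sqrt{0.9}\,\|\vv-\vw\|_2\le\|\vy^*-\vA\vv\|_2+\eta\le\|\vy^*-\vA\vc\|_2+\eta\le\sqrt{1.1}\,\|\vc-\vw\|_2+2\eta .
\]
Combining these bounds and using the second fact once more,
\[
\|\vv_{2S}-\vw\|_2\le2\|\vv-\vw\|_2\le\frac{0.4\sqrt{1.1}\,\|\vd\|_2+8.4\,\eta}{\sqrt{0.9}}\le\frac12\|\vu-\vw\|_2+9\eta .
\]
After $L$ rounds, therefore, $\|\vx^*-\vw\|_2\le2^{-L}\|\vw\|_2+18\eta$. Since $\|\vw\|_2\le2\|\vA\vw\|_2\le2\|\vy^*\|_2+2\eta$, this is at most $2\theta+20\eta$. Adding $\|\vr\|_2\le\sigma/\sqrt S$ completes the proof.
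\end{proof}

\end{document}
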